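\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cl}{cl}
\def\EE{\mathbb{E}}
\def\sM{\mathsf{M}}
\def\bx{\bm{x}}\def\bv{\bm{v}}\def\bg{\bm{g}}
\def\bX{\bm{X}}\def\bU{\bm{U}}\def\bV{\bm{V}}\def\bG{\bm{G}}
\def\bA{\bm{A}}\def\bB{\bm{B}}\def\bT{\bm{T}}

\begin{document}

\title{An elementary proof of universal classical-quantum superposition coding and two-sender multiple access channel coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Hayashi and Cai on deterministic universal codes for classical-quantum broadcast channels with degraded message sets and for two-sender classical-quantum multiple access channels. As in their work, alphabets are finite and output systems are finite-dimensional. The decoder is a telescoping sequence of matrix inverses, and the encoder is selected from an i.i.d.\ ensemble by Carath\'eodory's theorem. The proof needs no packing lemma, method of types, Schur duality, or Hayashi--Nagaoka inequality. It gives the error exponents of their theorems, and removes a factor $1/2$ from their exponent for joint decoding. We also recover the capacity region of the compound multiple access channel. Their formula for the broadcast capacity region is a separate claim: its direct part follows from the universal code, but we give a counterexample to its converse part.
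\end{abstract}

\section{Introduction}
A universal code is a single encoder and decoder whose error probability is small on every memoryless channel that supports the given rates under the given input distribution. For classical channels, such codes are usually obtained from the packing lemma of Csisz\'ar and K\"orner \cite{CK}. This approach was carried over to the broadcast channel with degraded message sets (BCD) in \cite{KS}, and to the multiple access channel (MAC) in \cite{PW,LH}. For classical-quantum (c-q) channels with one sender and one receiver, coding without knowledge of the channel was achieved in \cite{BB,Ha1}.

For known c-q networks, Winter \cite{Winter} found the capacity region of the MAC, and Yard, Hayden, and Devetak \cite{YHD} gave superposition codes. Random codes for unknown networks were studied in \cite{BJS1,BJS2}. Hayashi and Cai \cite{HC} then gave deterministic universal codes with explicit error exponents. Their main results are a universal superposition code \cite[Theorem 2]{HC} and universal MAC codes \cite[Theorems 4 and 5, Corollary 3]{HC}.\footnote{All statement numbers and all comments on \cite{HC} refer to its arXiv version.} Their encoders rest on the generalized packing lemmas of \cite{KS,LH}, followed by an average over permutations. Their decoders rest on Schur duality, the Hayashi--Nagaoka inequality \cite{HN}, and the gentle operator lemma.

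Several neighboring proofs have since been simplified. For a known channel, Cheng \cite{Cheng} and Beigi and Tomamichel \cite{BT} gave short error analyses, and the simultaneous decoding theorems of \cite{FHSSW,Sen} received new proofs in \cite{Wilde,KN}. These decoders depend on the channel. For an unknown channel with one sender, the papers \cite{MHH,WHMC} combine the decoder of \cite{BT} with Schur duality, and \cite{WHMC} obtains the best high-rate exponent among unitarily invariant decoders. The paper \cite{WMT} treats several assisted tasks by a common method, which again uses Schur duality and the Hayashi--Nagaoka inequality. We know of no proof of the network theorems of \cite{HC} other than the original one.

This paper proves these theorems from three textbook facts: inversion reverses the order of positive definite matrices, H\"older's inequality for the trace, and Carath\'eodory's theorem. Two observations make this possible. First, for arbitrary positive semidefinite matrices $L_1,L_2,\ldots$, the differences
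\begin{align*}
D_k=(I+L_1+\cdots+L_{k-1})^{-1}-(I+L_1+\cdots+L_k)^{-1}
\end{align*}
define a decoder whose error bound takes one line. The $L_k$ need not be bounded by $I$. Hence we can use likelihood ratios in place of projections, and we can sum them over a message that is not being decoded. Second, the error probability of a code is a polynomial in the channel with polynomially many coefficients. It follows that one member of any random ensemble is within a polynomial factor of the ensemble average on all channels at once. This replaces both packing lemmas. We have not found either observation in the literature.

The other ideas are borrowed. Comparing universal states and applying H\"older's inequality is due to Hayashi \cite{Ha1}. Decoding the two MAC messages separately, so that only commuting comparisons are combined, is due to Hayashi and Cai \cite{HC}. Further credits are given next to the lemmas.

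The paper \cite{HC} also states capacity formulas. We prove the one for the compound MAC \cite[Theorem 6]{HC}. For the BCD \cite[Theorems 1 and 3]{HC}, we obtain only the achievability of the superposition region, and we show that the converse is false in general.

Sections \ref{S2} and \ref{S3} state the results for the BCD and the MAC. Section \ref{S4} deduces the capacity region of the compound MAC. The whole proof of the universal coding theorems is in Sections \ref{S5}--\ref{S7}: Section \ref{S5} prepares five lemmas, Section \ref{S6} treats superposition coding, and Section \ref{S7} treats the MAC. Section \ref{S8} concludes, and the Appendix gives the counterexample.

\section{Classical-quantum broadcast channel with degraded message sets}\label{S2}
\subsection{Formulation}
Throughout, alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are natural. A c-q channel is a family of states $W=\{W_x\}_{x\in{\cal X}}$. For $\bx\in{\cal X}^n$, we write $W^{(n)}_{\bx}:=W_{x_1}\otimes\cdots\otimes W_{x_n}$, and we use the same notation for other families of matrices.

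A c-q BCD consists of a channel $W$ to Receiver $Y$ and a channel $W_Z$ to Receiver $Z$ with the same input. A code assigns a word $\bx_{j,k}\in{\cal X}^n$ to each common message $j\in\{1,\ldots,\sM_A\}$ and private message $k\in\{1,\ldots,\sM_B\}$. It has a POVM $\{D_{j,k}\}$ on ${\cal H}_Y^{\otimes n}$ and a POVM $\{D^Z_j\}$ on ${\cal H}_Z^{\otimes n}$. Its error probabilities are
\begin{align}
\epsilon_Y:=\frac{1}{\sM_A\sM_B}\sum_{j,k}\Tr W^{(n)}_{\bx_{j,k}}(I-D_{j,k}),\qquad
\epsilon_Z:=\frac{1}{\sM_A\sM_B}\sum_{j,k}\Tr W^{(n)}_{Z,\bx_{j,k}}(I-D^Z_{j}).
\end{align}

We next define the exponents. Let $G$ and $V$ be random variables jointly distributed with the input $X$. They induce the channels $W_v:=\EE[W_X|V=v]$ and $W_{g,v}:=\EE[W_X|G=g,V=v]$, where letters of probability zero are assigned arbitrary states. For $0<s<1$, the conditional Petz--R\'enyi mutual information is given by
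\begin{align}
e^{-sI_{1-s}(G;Y|V)}=\Big(\sum_vP_V(v)\Tr K_v^{\frac1{1-s}}\Big)^{1-s},\qquad
K_v:=\sum_gP_{G|V}(g|v)W_{g,v}^{1-s}.\label{Renyi}
\end{align}
A constant $V$ is omitted from the notation. We use H\"older's inequality in the form
\begin{align}
\Tr K\sigma^s\le\big(\Tr K^{\frac1{1-s}}\big)^{1-s}\label{Holder}
\end{align}
for $K\ge0$ and a state $\sigma$, with equality when $\sigma$ is proportional to $K^{1/(1-s)}$. Taking $K=\bigoplus_vP_V(v)^{1-s}K_v$ and $\sigma=\bigoplus_vQ(v)\sigma_v$ shows that \eqref{Renyi} agrees with the definition in \cite{HC}, which minimizes a Petz divergence over $Q$ and $\{\sigma_v\}$.

Fix rates $R_A,R_B\ge0$ and parameters $r_A,r_B>0$. Put $R_{AB}:=R_A+R_B$ and $r_{AB}:=r_A+r_B$. For a label $S\in\{A,B,AB\}$, define
\begin{align}
E_S(G;Y|V):=\min\Big(\sup_{0<s<1}s\big(I_{1-s}(G;Y|V)-R_S-r_S\big),\ r_S\Big).\label{Exp}
\end{align}
This number is nonnegative. It is positive when $R_S+r_S<I(G;Y|V)$, because $I_{1-s}$ tends to the conditional mutual information as $s\to0$. Below, $p(n)$ denotes a polynomial that depends only on the sizes of the alphabets, including auxiliary ones, and on the output dimensions.

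\subsection{Universal code}
\begin{theorem}\label{T1}
For every $P_{UX}$ and every $n$, there is a code with $\sM_A=\lfloor e^{nR_A}\rfloor$ and $\sM_B=\lfloor e^{nR_B}\rfloor$ such that
\begin{align}
\epsilon_Y\le p(n)\,e^{-n\min(E_A(U;Y),\,E_B(X;Y|U))},\qquad
\epsilon_Z\le p(n)\,e^{-nE_A(U;Z)}
\end{align}
hold simultaneously for all pairs $(W,W_Z)$ with output spaces ${\cal H}_Y$ and ${\cal H}_Z$.
\end{theorem}

These are the exponents of \cite[Theorem 2]{HC}. A message of rate zero causes no error, and its exponent can be dropped (see Section \ref{S6}). Hence, for any family of BCDs indexed by $\theta$, codes independent of $\theta$ approach every rate pair with
\begin{align}
R_A\le\inf_\theta\min(I(U;Y)_\theta,I(U;Z)_\theta),\qquad R_B\le\inf_\theta I(X;Y|U)_\theta.\label{BCD}
\end{align}
This is the direct part of \cite[Theorem 3]{HC}. The Appendix shows that the converse can fail even for a single channel.

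\section{Classical-quantum multiple access channel}\label{S3}
\subsection{Universal codes with separate and joint decoding}
A c-q MAC is a channel $W=\{W_{a,b}\}$ with input $X=(A,B)$. An encoder consists of words $\bm{a}_1,\ldots,\bm{a}_{\sM_A}\in{\cal A}^n$ and $\bm{b}_1,\ldots,\bm{b}_{\sM_B}\in{\cal B}^n$. A joint decoder is a POVM $\{D_{j,k}\}$, with error probability
\begin{align}
\epsilon:=\frac{1}{\sM_A\sM_B}\sum_{j,k}\Tr W^{(n)}_{\bm{a}_j,\bm{b}_k}(I-D_{j,k}).\label{MACerr}
\end{align}
A separate decoder is a pair of POVMs $\{D^A_j\}$ and $\{D^B_k\}$. Its error probabilities $\epsilon_A$ and $\epsilon_B$ are given by \eqref{MACerr} with $D^A_j$ and $D^B_k$, respectively, in place of $D_{j,k}$. We write $P_{A-T-B}$ for a distribution under which $A$ and $B$ are independent given $T$.

\begin{theorem}\label{T2}
For every $P_{A-T-B}$ and every $n$, there are an encoder with $\sM_A=\lfloor e^{nR_A}\rfloor$ and $\sM_B=\lfloor e^{nR_B}\rfloor$ and three decoders such that the following bounds hold simultaneously for all c-q MACs with output space ${\cal H}_Y$. The first decoder is separate and satisfies
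\begin{align}
\epsilon_A&\le p(n)\,e^{-n\min(E_A(A;Y|BT),\,E_{AB}(AB;Y|T))},\label{sepA}\\
\epsilon_B&\le p(n)\,e^{-n\min(E_B(B;Y|AT),\,E_{AB}(AB;Y|T))}.\label{sepB}
\end{align}
The second is joint and satisfies
\begin{align}
\epsilon\le p(n)\,e^{-n\min(E_A(A;Y|BT),\,E_B(B;Y|AT),\,E_{AB}(AB;Y|T))}.\label{joint}
\end{align}
The third is joint, is intended for corner points, and satisfies
\begin{align}
\epsilon\le p(n)\,e^{-n\min(E_A(A;Y|T),\,E_B(B;Y|AT))}.\label{corner}
\end{align}
\end{theorem}

The bounds \eqref{sepA} and \eqref{sepB} give \cite[Theorem 5]{HC}, and \eqref{corner} gives \cite[Theorem 4]{HC}. The bound \eqref{joint} strengthens \cite[Corollary 3]{HC}, where $E_B$ and $E_{AB}$ are multiplied by $1/2$. The encoders of \cite{HC} are also independent of the output dimension. Remark \ref{Rdim} obtains this property with the same exponents.

\subsection{Compound MAC}
Let $\{W_\theta\}_{\theta\in\Theta}$ be any nonempty family of c-q MACs with the same alphabets and output space. A rate pair is achievable if some sequence of codes with these limiting rates has $\epsilon\to0$ for every $\theta$. For separate decoding, we require $\epsilon_A,\epsilon_B\to0$ instead. As in \cite{HC}, $\cl$ denotes the closed convex hull, and the capacity region is $\cl$ of the set of achievable pairs.

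\begin{theorem}[{\cite[Theorem 6]{HC}}]\label{T3}
With either joint or separate decoding, the capacity region is
\begin{align}
\cl\bigcup_{P_{A-T-B}}\Big\{(R_A,R_B)\in[0,\infty)^2\ \Big|\ &R_A\le\inf_\theta I(A;Y|BT)_\theta,\quad R_B\le\inf_\theta I(B;Y|AT)_\theta,\nonumber\\
&R_A+R_B\le\inf_\theta I(AB;Y|T)_\theta\Big\}.\label{region}
\end{align}
\end{theorem}

\section{Proof of Theorem \ref{T3}}\label{S4}
The marginals of a joint decoder form a separate decoder with $\epsilon_A,\epsilon_B\le\epsilon$. Conversely, Lemma \ref{L2} below turns a separate decoder into a joint one with $\epsilon\le3\epsilon_A+2\epsilon_B$. Thus the two capacity regions coincide.

For the direct part, let $(R_A,R_B)$ satisfy the inequalities in \eqref{region} for some $P_{A-T-B}$. Apply Theorem \ref{T2} with $r_A=r_B=r$ and the rates $\max(R_A-3r,0)$ and $\max(R_B-3r,0)$. If the second rate is zero, then $\sM_B=1$ and $\epsilon_B=0$. Otherwise both exponents in \eqref{sepB} are positive for every $\theta$. The same holds for $\epsilon_A$. Now let $r\to0$.

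The converse is the standard argument. Consider codes achieving $(R_A,R_B)$, with independent uniform messages $M_A$ and $M_B$. For each $\theta$, we have
\begin{align}
nR_A-o(n)&\stackrel{(a)}{\le}H(Y^n|M_B)_\theta-H(Y^n|M_AM_B)_\theta\nonumber\\
&\stackrel{(b)}{\le}\sum_{i=1}^n\big(H(Y_i|B_i)_\theta-H(Y_i|A_iB_i)_\theta\big)=\sum_{i=1}^nI(A_i;Y_i|B_i)_\theta.
\end{align}
Step $(a)$ uses Fano's inequality and the Holevo bound. Step $(b)$ uses subadditivity of entropy and the product form of the output given both messages. In the same way, $nR_B$ and $n(R_A+R_B)$ are bounded by $\sum_iI(B_i;Y_i|A_i)_\theta+o(n)$ and $\sum_iI(A_iB_i;Y_i)_\theta+o(n)$.

It remains to choose one $P_{A-T-B}$ for all $\theta$. Each $(A_i,B_i)$ has a product distribution. The three mutual informations are uniformly continuous on the compact set of pairs of a product distribution and a channel. Given $\delta>0$, we can therefore partition the product distributions into finitely many cells $t$, on each of which they vary by at most $\delta$ for every channel. Pick a member $P_{A|T=t}\times P_{B|T=t}$ of each cell. Along a subsequence of $n$, the fraction of indices $i$ in cell $t$ converges to some $P_T(t)$ for all $t$. The resulting $P_{A-T-B}$ does not depend on $\theta$, and $(R_A,R_B)$ satisfies its three inequalities in \eqref{region} up to $\delta$. Letting $\delta\to0$ completes the proof.

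\section{Preparation}\label{S5}
\subsection{Decoder from matrix inverses}
The first lemma is a soft version of the classical rule that outputs the first codeword whose likelihood ratio passes a threshold \cite{Feinstein}.

\begin{lemma}\label{L1}
Given matrices $L_1,\ldots,L_{\sM}\ge0$, put $F_k:=(I+\sum_{k'\le k}L_{k'})^{-1}$ for $0\le k<\sM$, and $F_{\sM}:=0$. Then the matrices $D_k:=F_{k-1}-F_k$ form a POVM, and
\begin{align}
I-D_k\le(I+L_k)^{-1}+\sum_{k'\ne k}L_{k'}.\label{dec}
\end{align}
\end{lemma}
\begin{proof}
Inversion reverses order, so $I=F_0\ge F_1\ge\cdots\ge F_{\sM}=0$ and $F_k\le(I+L_k)^{-1}$. Since $1-(1+x)^{-1}\le x$ for $x\ge0$, we have $I-F_{k-1}\le\sum_{k'<k}L_{k'}$. Finally, $I-D_k=F_k+(I-F_{k-1})$.
\end{proof}

We call $\{D_k\}$ the POVM \emph{generated by} $\{L_k\}$. The next lemma performs two measurements in succession. The construction is the one in \cite[Section III-C]{HC}. The estimate is linear in both errors, as in the quantum union bound \cite{Gao}.

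\begin{lemma}\label{L2}
Let $\{D_j\}$ be a POVM, and let $\{D_{k|j}\}_k$ be a POVM for each $j$. Their composition $D_{j,k}:=D_j^{1/2}D_{k|j}D_j^{1/2}$ is a POVM, and
\begin{align}
I-D_{j,k}\le3(I-D_j)+2(I-D_{k|j}).
\end{align}
\end{lemma}
\begin{proof}
Clearly $D_{j,k}\ge0$ and $\sum_kD_{j,k}=D_j$. With $N:=I-D_{k|j}$ and $\Delta:=I-D_j^{1/2}$, we have $I-D_{j,k}=(I-D_j)+(I-\Delta)N(I-\Delta)$. Adding $(I+\Delta)N(I+\Delta)\ge0$ to the last term gives $2N+2\Delta N\Delta$, and $\Delta N\Delta\le\Delta^2\le I-D_j$.
\end{proof}

\subsection{Universal likelihood ratio}
Let $d$ be the output dimension. The channels $\sigma=\{\sigma_v\}_{v\in{\cal V}}$ form a compact convex set of dimension at most $|{\cal V}|d^2$. Using the normalized Lebesgue measure on this set, define the state
\begin{align}
\omega_{\bv}:=\int\sigma^{(n)}_{\bv}\,d\sigma\qquad(\bv\in{\cal V}^n).
\end{align}
For the alphabet ${\cal G}\times{\cal V}$, we write it as $\omega_{\bg,\bv}$. Such mixtures are a known alternative to the universal states of \cite{Ha1}; see \cite{CKR,HT}. The volume argument below is the one that Blum and Kalai \cite{BK} used for universal portfolios.

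\begin{lemma}\label{L3}
For every channel $\sigma$ on ${\cal V}$, the state $\omega_{\bv}$ commutes with $\sigma^{(n)}_{\bv}$ and satisfies
\begin{align}
\sigma^{(n)}_{\bv}\le e\,(n+1)^{|{\cal V}|d^2}\omega_{\bv}.\label{dom}
\end{align}
Moreover, $\omega_{\bv}$ is invertible and commutes with $\omega_{\bg,\bv}$.
\end{lemma}
\begin{proof}
As $\tau$ ranges over all channels, the channels $\sigma'=(n\sigma+\tau)/(n+1)$ fill a set of measure at least $(n+1)^{-|{\cal V}|d^2}$. On this set, $\sigma'^{(n)}_{\bv}\ge(\frac n{n+1})^n\sigma^{(n)}_{\bv}\ge e^{-1}\sigma^{(n)}_{\bv}$. This proves \eqref{dom}, and the choice $\sigma_v=I/d$ gives invertibility.

The measure is unchanged when each $\sigma_v$ is conjugated by its own unitary $U_v$. Hence $\omega_{\bv}$ commutes with $U^{(n)}_{\bv}$. For invertible $\sigma_v$, take $U_v=\sigma_v^{it}$. Then $\omega_{\bv}$ commutes with $(\sigma^{(n)}_{\bv})^{it}$ for all real $t$, and so with $\sigma^{(n)}_{\bv}$. The general case follows by continuity. Finally, a channel on ${\cal V}$ is a channel on ${\cal G}\times{\cal V}$ that ignores $g$. Thus $\omega_{\bg,\bv}$ commutes with every $\sigma^{(n)}_{\bv}$, and hence with their average $\omega_{\bv}$.
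\end{proof}

From now on, $c_n$ is the coefficient in \eqref{dom} for the largest alphabet and output dimension in use. By Lemma \ref{L3}, the matrix
\begin{align}
L_S(\bg|\bv):=e^{-n(R_S+r_S)}\,\omega_{\bg,\bv}\,\omega_{\bv}^{-1}
\end{align}
is positive definite. It does not depend on the channel. The next lemma evaluates the right-hand side of \eqref{dec} for these matrices, following the computation in \cite{Ha1}.

\begin{lemma}\label{L4}
Let $(\bX,\bG,\bV)$ consist of $n$ independent copies of $(X,G,V)$. Let $\bG'_1,\ldots,\bG'_m$, with $m\le e^{nR_S}$, be random elements of ${\cal G}^n$, each independent of $\bX$ given $\bV$. Then every channel $W$ satisfies
\begin{align}
\EE\Tr W^{(n)}_{\bX}\Big[(I+L_S(\bG|\bV))^{-1}+\sum_{i=1}^mL_S(\bG'_i|\bV)\Big]\le2c_n\,e^{-nE_S(G;Y|V)}.
\end{align}
\end{lemma}
\begin{proof}
Given $(\bG'_i,\bV)$, the mean of $W^{(n)}_{\bX}$ is $W^{(n)}_{\bV}\le c_n\omega_{\bV}$. Since $\Tr\omega_{\bv}L_S(\bg|\bv)=e^{-n(R_S+r_S)}$, the sum over $i$ contributes at most $c_ne^{-nr_S}$.

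For the first term, let $0<s<1$. The inequality $(1+x)^{-1}\le x^{-s}$ bounds it by $e^{ns(R_S+r_S)}$ times
\begin{align}
\EE\Tr W^{(n)}_{\bG,\bV}\,\omega_{\bG,\bV}^{-s}\,\omega_{\bV}^s
&\stackrel{(a)}{\le}c_n\,\EE\Tr\big(W^{(n)}_{\bG,\bV}\big)^{1-s}\omega_{\bV}^s
\stackrel{(b)}{=}c_n\,\EE\Tr K^{(n)}_{\bV}\omega_{\bV}^s\nonumber\\
&\stackrel{(c)}{\le}c_n\Big(\EE\Tr\big(K^{(n)}_{\bV}\big)^{\frac1{1-s}}\Big)^{1-s}
=c_n\,e^{-nsI_{1-s}(G;Y|V)}.
\end{align}
Step $(a)$ holds because $W^{(n)}_{\bg,\bv}$ commutes with $\omega_{\bg,\bv}$ and is at most $c_n\omega_{\bg,\bv}$, so that $W^{(n)}_{\bg,\bv}\omega_{\bg,\bv}^{-s}\le c_n(W^{(n)}_{\bg,\bv})^{1-s}$. Step $(b)$ averages over $\bG$ given $\bV$, with $K_v$ as in \eqref{Renyi}. Step $(c)$ uses \eqref{Holder} and the concavity of $x^{1-s}$. Optimizing over $s$ and comparing with \eqref{Exp} completes the proof.
\end{proof}

\subsection{One codebook for all channels}
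For a fixed code of length $n$, each error probability is a real polynomial of degree at most $n$ in the $|{\cal X}|d^2$ real coordinates of the Hermitian matrices $W_x$. The next lemma uses this to shrink the support of a random code. Ahlswede's elimination technique \cite{Ahlswede} shrinks it by sampling; here the average is preserved exactly.

\begin{lemma}\label{L5}
Let $C$ be a random variable with finitely many values. For each value, let $\epsilon_1(C;W),\ldots,\epsilon_l(C;W)$ be real polynomials in $W$ that are nonnegative on channels, each of degree at most $n$ in at most $\kappa$ variables. Then some value $C_*$ satisfies
\begin{align}
\epsilon_i(C_*;W)\le\big(l(n+1)^\kappa+1\big)\,\EE\,\epsilon_i(C;W)
\end{align}
for all $i$ and all channels $W$.
\end{lemma}
\begin{proof}
The tuples $(\epsilon_i(C;\cdot))_{i=1}^l$ lie in a real vector space of dimension at most $\nu:=l(n+1)^\kappa$. By Carath\'eodory's theorem, their mean is a convex combination of at most $\nu+1$ of them. One of the weights is at least $1/(\nu+1)$. Let $C_*$ be the corresponding value, and drop the other terms, which are nonnegative on channels.
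\end{proof}

\section{Universal superposition coding}\label{S6}
This section proves Theorem \ref{T1}.

\subsection{Code construction}
Draw $\bU_1,\ldots,\bU_{\sM_A}$ independently from $P_U^n$. Given these, draw the codewords $\bX_{j,k}$ independently from $P_{X|U}^n(\cdot|\bU_j)$.

Let $\{D_j\}$ be generated by $\{L_A(\bU_j)\}_j$, and let $\{D_{k|j}\}_k$ be generated by $\{L_B(\bX_{j,k}|\bU_j)\}_k$. Receiver $Y$ uses their composition $\{D_{j,k}\}$. Receiver $Z$ uses the POVM $\{D_j\}$ constructed on ${\cal H}_Z^{\otimes n}$.

\subsection{Error evaluation}
Lemmas \ref{L1} and \ref{L2} give
\begin{align}
I-D_{j,k}\le{}&3\Big[(I+L_A(\bU_j))^{-1}+\sum_{j'\ne j}L_A(\bU_{j'})\Big]\nonumber\\
&+2\Big[(I+L_B(\bX_{j,k}|\bU_j))^{-1}+\sum_{k'\ne k}L_B(\bX_{j,k'}|\bU_j)\Big].\label{sup}
\end{align}
The transmitted word $\bX_{j,k}$ is independent of $\bU_{j'}$ for $j'\neq j$. Given $\bU_j$, it is independent of $\bX_{j,k'}$ for $k'\ne k$. Thus Lemma \ref{L4} applies to both brackets. Receiver $Z$ has only the first bracket, without the factor $3$. We obtain
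\begin{align}
\EE\,\epsilon_Y\le6c_ne^{-nE_A(U;Y)}+4c_ne^{-nE_B(X;Y|U)},\qquad
\EE\,\epsilon_Z\le2c_ne^{-nE_A(U;Z)}
\end{align}
for all channels. If a message set has one element, its POVM is $\{I\}$ and the corresponding terms are absent. The decoders depend only on the codebook, so Lemma \ref{L5} applies to $(\epsilon_Y,\epsilon_Z)$. It gives a deterministic code satisfying Theorem \ref{T1}.

\section{Universal classical-quantum MAC coding}\label{S7}
This section proves Theorem \ref{T2}.

\subsection{Code construction}
Draw $\bT$ from $P_T^n$. Given $\bT$, draw all words $\bA_j$ and $\bB_k$ independently from $P_{A|T}^n(\cdot|\bT)$ and $P_{B|T}^n(\cdot|\bT)$, respectively. The sequence $\bT$ is part of the codebook. Put
\begin{align}
L^A_{j,k}:=L_A(\bA_j|\bB_k,\bT),\quad
L^B_{j,k}:=L_B(\bB_k|\bA_j,\bT),\quad
L^{AB}_{j,k}:=L_{AB}(\bA_j,\bB_k|\bT).
\end{align}
By Lemma \ref{L3}, the states $\omega_{\bA_j,\bB_k,\bT}$, $\omega_{\bA_j,\bT}$, and $\omega_{\bT}$ commute pairwise. Hence $L^{AB}_{j,k}$ commutes with $L^B_{j,k}$, and by symmetry with $L^A_{j,k}$. For commuting $L,L'\ge0$, let $L\wedge L'$ be their minimum in a common eigenbasis. It satisfies
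\begin{align}
L\wedge L'\le L,\qquad L\wedge L'\le L',\qquad(I+L\wedge L')^{-1}\le(I+L)^{-1}+(I+L')^{-1}.\label{min}
\end{align}

The separate decoder consists of the POVMs $\{D^A_j\}$ and $\{D^B_k\}$ generated by
\begin{align}
\Big\{\sum_kL^A_{j,k}\wedge L^{AB}_{j,k}\Big\}_j\qquad\text{and}\qquad\Big\{\sum_jL^B_{j,k}\wedge L^{AB}_{j,k}\Big\}_k,
\end{align}
respectively. The second decoder is the composition of these two POVMs. The third decoder is the composition of the POVMs generated by $\{L_A(\bA_j|\bT)\}_j$ and by $\{L^B_{j,k}\}_k$.

\subsection{Error evaluation}
Suppose that $(j,k)$ is sent. For the separate decoder, we have
\begin{align}
I-D^B_k&\stackrel{(a)}{\le}\big(I+L^B_{j,k}\wedge L^{AB}_{j,k}\big)^{-1}+\sum_{k'\ne k}\sum_{j'}L^B_{j',k'}\wedge L^{AB}_{j',k'}\nonumber\\
&\stackrel{(b)}{\le}\Big[(I+L^B_{j,k})^{-1}+\sum_{k'\ne k}L^B_{j,k'}\Big]+\Big[(I+L^{AB}_{j,k})^{-1}+\sum_{j'\ne j,\,k'\ne k}L^{AB}_{j',k'}\Big].\label{key}
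\end{align}
Step $(a)$ is Lemma \ref{L1}, after we keep only the $j$th summand inside the inverse, which can only increase the inverse. Step $(b)$ uses \eqref{min}, treating $j'=j$ and $j'\ne j$ separately.

Let $j'\ne j$ and $k'\ne k$. The input $(\bA_j,\bB_k)$ is independent of $\bB_{k'}$ given $(\bA_j,\bT)$, and is independent of $(\bA_{j'},\bB_{k'})$ given $\bT$. Thus Lemma \ref{L4} applies to both brackets, and
\begin{align}
\EE\,\epsilon_B\le2c_ne^{-nE_B(B;Y|AT)}+2c_ne^{-nE_{AB}(AB;Y|T)}.
\end{align}
Exchanging the senders gives the corresponding bound for $\EE\,\epsilon_A$.

The third decoder satisfies \eqref{sup} with $L_A(\bA_j|\bT)$ and $L^B_{j,k}$ in place of $L_A(\bU_j)$ and $L_B(\bX_{j,k}|\bU_j)$. By the same independence relations and Lemma \ref{L4}, its error probability $\epsilon'$ satisfies
\begin{align}
\EE\,\epsilon'\le6c_ne^{-nE_A(A;Y|T)}+4c_ne^{-nE_B(B;Y|AT)}.
\end{align}
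Lemma \ref{L5}, applied to $(\epsilon_A,\epsilon_B,\epsilon')$, now gives one codebook satisfying \eqref{sepA}, \eqref{sepB}, and \eqref{corner} for all channels. By Lemma \ref{L2}, the second decoder has $\epsilon\le3\epsilon_A+2\epsilon_B$, which gives \eqref{joint}. This proves Theorem \ref{T2}.

\begin{remark}\label{Rdim}
In both theorems, the encoder can be chosen independently of the output dimensions. The random codebook does not involve them, so we may apply Lemma \ref{L5} to the error probabilities for all $d\le n^{1/3}$ together. Then $l\le3n^{1/3}$ and $\kappa\le|{\cal X}|n^{2/3}$. For each fixed output dimension, this replaces $p(n)$ by $e^{o(n)}$ and leaves the exponents unchanged.
\end{remark}

\begin{remark}
At the step corresponding to \eqref{key}, the proof in \cite[Section X]{HC} applies the Hayashi--Nagaoka inequality to a sum of projections over $j$. That inequality assumes the operator to be at most $I$, which a sum of nonorthogonal projections need not be. Lemma \ref{L1} has no such assumption, so this issue does not arise here.
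\end{remark}

\section{Conclusions}\label{S8}
We have derived the universal superposition and MAC codes of Hayashi and Cai from one decoding inequality, one estimate for likelihood ratios, and Carath\'eodory's theorem. The bounds hold at every block length with a polynomial prefactor, and joint decoding loses nothing in the exponent relative to separate decoding.

We do not claim that the exponents are optimal. It is natural to ask whether the single-sender exponent of \cite{WHMC} extends to these networks. Our argument for general points of the MAC region is also limited to two senders. With three senders, the likelihood ratios needed to decode one message no longer commute in general, so the minimum in \eqref{min} is unavailable.

\appendices
\section{A counterexample to the converse for the c-q BCD}
For a single c-q BCD, let ${\cal R}$ be the closed convex hull of the rate pairs that satisfy \eqref{BCD} for some $P_{UX}$. Theorems 1 and 3 of \cite{HC} identify ${\cal R}$ with the capacity region. Their converse uses the Markov chain $Y^{i-1}-M_A-Y_i$, which can fail because the private message correlates the outputs. The later paper \cite{SHH} describes this capacity region as understood only up to conditioning on quantum systems. The example below uses a parity code on two letters, a device that Tikku, Berta, and Renes \cite{TBR} used for c-q wiretap channels.

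\begin{proposition}
There is a c-q BCD with binary input and qubit outputs whose capacity region is not contained in ${\cal R}$.
\end{proposition}
\begin{proof}
Let $q>0$ be small and put $b:=q^{1/5}$. Receiver $Y$ has the binary symmetric channel with crossover probability $(1-b)/2$. Receiver $Z$ gets the pure state $\sqrt{1-q}\,|0\rangle+(-1)^x\sqrt q\,|1\rangle$. With $h$ the binary entropy, define the convex increasing function
\begin{align*}
f(t):=\log2-h\Big(\frac{1-\sqrt t}2\Big)=\sum_{m\ge1}\frac{t^m}{2m(2m-1)}\qquad(0\le t\le1),
\end{align*}
and put $\gamma:=b^2f'(b^2)$. For an input distribution with $y:=4P_X(0)P_X(1)$, convexity of $f$ gives
\begin{align*}
I(X;Y)&=f(b^2)-f(b^2(1-y))\le\gamma y,\\
I(X;Z)&=f(1)-f(1-4q(1-q)y)\ge h(q)y.
\end{align*}
Applying this to each $P_{X|U=u}$ yields $I(X;Y|U)/\gamma\le I(X;Z|U)/h(q)$. Since $I(U;Z)+I(X;Z|U)=I(X;Z)\le h(q)$, every point of ${\cal R}$ satisfies
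\begin{align}
\frac{R_A}{h(q)}+\frac{R_B}{\gamma}\le1.\label{line}
\end{align}

Now use the channel twice, with uniform $(X_1,X_2)$ and $U:=X_1\oplus X_2$. Given $U$, Receiver $Z$ has one of two equiprobable pure states with inner product $(1-2q)^2$. For Receiver $Y$, the parity $Y_1\oplus Y_2$ is a sufficient statistic for $U$, and it differs from $U$ with probability $(1-b^2)/2$. Hence
\begin{align*}
I(U;Z_1Z_2)&=2h(q)-h(2q(1-q))=2q\log2+o(q),\\
I(U;Y_1Y_2)&=f(b^4)\ge q^{4/5}/2,\\
I(X_1X_2;Y_1Y_2|U)&=2f(b^2)-f(b^4).
\end{align*}
For small $q$, the first quantity is smaller than the second. Theorem \ref{T1}, applied to the two-letter channel, shows that the capacity region contains the pair $R_A=\frac12I(U;Z_1Z_2)$, $R_B=f(b^2)-\frac12f(b^4)$. Both $R_B$ and $\gamma$ equal $b^2/2+O(b^4)$. Therefore, as $q\to0$,
\begin{align*}
\frac{R_A}{h(q)}+\frac{R_B}{\gamma}=\frac{\log2+o(1)}{\log(1/q)}+1+O(q^{2/5}).
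\end{align*}
This exceeds $1$ for small $q$, so the pair violates \eqref{line}.
\end{proof}

\end{document}
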